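# Information collection on a graph: near-optimality within a polynomial budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We give finite-budget guarantees for knowledge gradient (KG) policies that measure single edges in order to find the best path in an acyclic graph. The priors are independent Gaussians, and the noise is Gaussian with a known common variance. Let $K$ be the number of edges times a two-sided bound on the ratio of prior to noise standard deviation. The KG policy of Ryzhov & Powell was known to be consistent. We show that its expected opportunity cost is at most $1+\varepsilon$ times the best possible, plus $\eta$, once the budget is a polynomial (of high degree) in $K$, $1/\varepsilon$ and $\log(1/\eta)$. If one scale factor is inserted into the KG formula, and no prior variance exceeds the noise variance, then $K^2$ measurements suffice, up to factors polynomial in $1/\varepsilon$ and $\log(K/\eta)$. In both cases, the cost of $N$ measurements is $\Gamma/N$ to first order, for an explicit $\Gamma$. Below order $K^2$, this formula can fail for every policy, and the original policy can lose a factor proportional to the number of edges.

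## 1 Introduction

Suppose that we must choose a path through a graph whose edge values are unknown. We hold independent Gaussian beliefs about these values, and may first take $N$ noisy measurements, one edge at a time. Ryzhov & Powell (2011) introduced this problem and derived its knowledge gradient policy. Their main guarantee is that, on a fixed acyclic graph, the expected opportunity cost of this policy vanishes as $N\to\infty$.

Equal allocation has the same property, so this guarantee does not tell us whether the budget is being used well. Nor does it say how large the budget must be. The second question matters especially on a graph, because $d$ edges can form $2^{d/2}$ paths. We address both questions by comparing KG with the Bayes-optimal policy at finite budgets.

The KG concept goes back to Gupta & Miescke (1996) and Frazier et al. (2008), and Ryzhov & Powell (2012) extend its consistency to linear programs. Sharper results concern ranking and selection. Ryzhov (2016) finds limiting sampling ratios, and Li & Gao (2022) give finite-time bounds for a fixed truth. Yang et al. (2023) show that, for a fixed truth, KG does not have the best rate of posterior convergence; our criterion instead averages over the prior. Wang & Powell (2018) obtain a $1-1/e$ guarantee for their "prior value" of a policy, assuming that the value of information is submodular.

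The closest result on Bayesian opportunity cost is by Komiyama et al. (2021). For a fixed number of Bernoulli alternatives, they show that the optimal cost has order $1/N$, is driven by near-ties, and is attained asymptotically within a factor of 4.8 by a two-stage procedure. Our lower bounds follow their strategy of pairing instances across a tie. Path selection is also studied, with frequentist criteria, as combinatorial pure exploration. Edge gaps appear in Chen et al. (2014), and gaps normalized by Hamming distance in Cao & Krishnamurthy (2019).

To avoid enumerating paths, we draw on the isolation lemma of Mulmuley et al. (1987) and its extensions by Beier & Vöcking (2006) and Röglin & Teng (2009). Our translation arguments are in the spirit of Ta-Shma (2015). Rescaling the standard deviation in an improvement criterion is also an existing device (Wang & de Freitas 2014).

Our contributions, under the assumptions of Section 2, are the following. 1) We prove that the original KG policy attains the optimal opportunity cost, including its leading constant and up to an exponentially small additive error, within a budget polynomial in $K$. 2) We show that a scaled KG policy, with the same computational cost, does so within a nearly quadratic budget when the prior variances are at most the noise variance. This holds for any family of 0/1 decisions. 3) We show that the quadratic threshold for the formula $\Gamma/N$ cannot be lowered for any policy, and that the original policy needs at least a quadratic budget.

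Section 2 gives the model and Section 3 the main results. Section 4 studies near-optimal paths, Section 5 analyzes the two policies, and Section 6 treats small budgets. Four technical proofs are deferred to the Appendix.

## 2 Mathematical model

Consider a directed acyclic graph with a source and a sink, allowing parallel edges. A time-staged graph takes this form when its last layer is merged into one node. We identify source–sink paths with their incidence vectors, which form a set $\mathcal X\subseteq\{0,1\}^d$ with at least two elements. We delete edges that lie on no path and contract edges that lie on every path, since neither kind affects the decision. Let $D(x,y)$ be the set of edges on which $x$ and $y$ differ, and let $|x-y|$ be its size.

### 2.1 Beliefs about edges

We choose units so that the noise variance is 1. The edge values $\mu_e\sim\mathcal N(\mu_e^0,1/\beta_e^0)$ are independent, with joint density $\psi$. The prior means are arbitrary. Fix $\kappa\ge1$ with $\kappa^{-2}\le\beta_e^0\le\kappa^2$ for all $e$, and put
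$$K=d\kappa .$$
Let $\mathcal F^n$ be the history of the first $n$ measurements, and let $\mu^n,\beta^n$ be the posterior means and precisions. Measuring $e$ at time $n$ adds 1 to $\beta_e^n$ and adds $\tilde\sigma_e^nZ^{n+1}$ to $\mu_e^n$, where $Z^{n+1}$ is standard Gaussian given $\mathcal F^n$ and
$$\tilde\sigma_e^n=\big(\beta_e^n(\beta_e^n+1)\big)^{-1/2}.$$

### 2.2 Opportunity cost

Let $p$ and $p^n$ be best paths under $\mu$ and $\mu^n$. The true and estimated gaps of a path $y$ are
$$\gamma(y)=(p-y)\cdot\mu,\qquad \gamma^n(y)=(p^n-y)\cdot\mu^n .$$
Writing $\mathcal X_{e,i}=\{y\in\mathcal X:y_e=i\}$, the gaps of an edge are
$$\Delta_e=\max_{i\in\{0,1\}}\min_{y\in\mathcal X_{e,i}}\gamma(y),\qquad \Delta_e^n=\max_{i\in\{0,1\}}\min_{y\in\mathcal X_{e,i}}\gamma^n(y).\tag{1}$$
After $N$ measurements we implement $p^N$. The expected opportunity cost of a policy $\pi$ is $R^\pi(N)=\mathbb E^\pi\gamma(p^N)$, and $R^*(N)=\inf_\pi R^\pi(N)$.

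## 3 The knowledge gradient policy with a finite budget

### 3.1 Main results

Let $f(z)=z\Phi(z)+\phi(z)$, with $\phi,\Phi$ the standard Gaussian density and distribution function. The policy $KG(\lambda)$ measures an edge that maximizes
$$\lambda\tilde\sigma_e^n\,f\!\left(-\frac{\Delta_e^n}{\lambda\tilde\sigma_e^n}\right).$$
Thus, $KG(1)$ is the policy of Ryzhov & Powell (2011).

Let $F_{xy}$ be the set of value vectors for which both $x$ and $y$ are optimal. With $dS$ denoting $(d-1)$-dimensional surface measure, define
$$\Gamma=\frac12\sum_{\{x,y\}}|x-y|^{3/2}\int_{F_{xy}}\psi\,dS ,$$
where the sum is over unordered pairs of distinct paths.

Both theorems use an accuracy parameter $\Lambda$ satisfying
$$\Lambda\ge C_0\log(eN),\qquad N\ge\Lambda^{60}K^2 .\tag{2}$$
Here $C_0$, and $C$ below, are absolute constants.

**Theorem 3.1.** *Suppose that (2) holds and $\Lambda\ge K^{14}$. Then the original policy $\pi=KG(1)$ satisfies*
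$$\Big(1-\frac C\Lambda\Big)\frac\Gamma N-e^{-\Lambda}\ \le\ R^*(N)\ \le\ R^\pi(N)\ \le\ \Big(1+\frac C\Lambda\Big)\frac\Gamma N+e^{-\Lambda}.\tag{3}$$

**Theorem 3.2.** *Suppose that (2) holds and $\beta_e^0\ge1$ for all $e$. Then (3) holds for $\pi=KG(\Lambda^4\sqrt N)$. The same is true for any $\mathcal X\subseteq\{0,1\}^d$ with no constant coordinate, whether or not it comes from a graph.*

On a fixed graph, taking $\Lambda=N^{1/61}$ in Theorem 3.1 gives $NR^{KG(1)}(N)\to\Gamma$, which contains the consistency theorem of Ryzhov & Powell. More importantly, (3) does not involve the number of paths or restrict the prior means. For $\varepsilon,\eta\in(0,1/2)$, a suitable choice of $\Lambda$ gives
$$R^\pi(N)\le(1+\varepsilon)R^*(N)+\eta .$$
Under Theorem 3.2, this holds as soon as $N\ge CK^2\big(1/\varepsilon+\log(K/\eta)\big)^{60}$. Under Theorem 3.1, it holds as soon as $N\ge CK^2\big(K^{14}+1/\varepsilon+\log(1/\eta)\big)^{60}$. We have not optimized the exponents 14 and 60.

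**Remark 3.1.** *The condition $\beta_e^0\ge1$ can be removed by first measuring once each edge that violates it. If $N\ge4\Lambda^{60}K^2$, Theorem 3.2 applies to the resulting posterior and the remaining budget. Since $\Gamma$ is linear in $\psi$, its posterior version has mean $\Gamma$, so the upper bound in (3) persists. The lower bound does not use the condition.*

### 3.2 Conventions for the proofs

We assume (2) throughout, except in Section 6. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The constant $C_0$ is chosen last, so $\Lambda$ is as large as needed.

The symbol $\delta$ denotes any quantity of size at most $CN^Ce^{-4\Lambda}$. An event of probability $\delta$ is *negligible*, and a union of $N^C$ such events is again negligible. We use two scales,
$$h=\Lambda^{10}/\sqrt N,\qquad H=\Lambda^{12}/\sqrt N .$$
By (2), $HK\Lambda\le\Lambda^{-17}$ and $\kappa^2\le\Lambda^{-60}N/d^2$. For $n\le N$, we have $\beta_e^n\le1/\tilde\sigma_e^n\le\beta_e^n+1$ and $1/(2N)\le\tilde\sigma_e^n\le\kappa$.

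## 4 Near-optimal paths

### 4.1 Perturbing the edge values

Let $s_x=2x-\mathbf 1$, so that $s_x\cdot(x-y)=|x-y|$. For $\mathcal A\subseteq\mathcal X$, define
$$\mathcal N_r^{\mathcal A}(\mu)=\{x\in\mathcal A:\ (y-x)\cdot\mu\le r|x-y|\text{ for all }y\in\mathcal A\}.$$
A path $x$ belongs to this set exactly when it is optimal in $\mathcal A$ at $\mu+rs_x$. Equivalently, it is optimal in $\mathcal A$ at some vector within sup-distance $r$ of $\mu$. We write $\mathcal N_r=\mathcal N_r^{\mathcal X}(\mu)$. Let $U_r$ be the set of edges on which the members of $\mathcal N_r$ do not all agree, and let $u_h=|U_h|$.

For every path $y$ and $r>0$, there is an $x\in\mathcal N_r$ with
$$r|x-y|\le(x-y)\cdot\mu\le\gamma(y).\tag{4}$$
Indeed, any maximizer of $x\cdot\mu-r|x-y|$ has this property, and lies in $\mathcal N_r$ by the triangle inequality. This is the finite form of the principle of Ekeland (1974). It follows that
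$$|D(p,y)\setminus U_r|\le\gamma(y)/r,\qquad\text{and}\qquad \Delta_e\ge r\ \text{ for }e\notin U_r.\tag{5}$$

Let $\mathcal T=\{\mu:\sum_e\beta_e^0(\mu_e-\mu_e^0)^2\le d\Lambda^2\}$. On $\mathcal T$, the Cauchy–Schwarz inequality gives $\sum_e\beta_e^0|\mu_e-\mu_e^0|\le K\Lambda$. Expanding $\log\psi$, we obtain
$$\psi(\mu+\zeta)=\big(1+O(\Lambda^{-17})\big)\psi(\mu)\qquad\text{for }\mu\in\mathcal T,\ \|\zeta\|_\infty\le5H.\tag{6}$$
Outside $\mathcal T$, we have $\psi\le2^{d/2}e^{-d\Lambda^2/4}\tilde\psi$, where $\tilde\psi$ is the prior density with doubled variances. Hence $4^dP(\mathcal T^c)=\delta$. Under $\tilde\psi$, the density of $(x-y)\cdot\mu$ is at most $\kappa$, so restricting the integrals in $\Gamma$ to $\mathcal T$ changes $\Gamma$ by only $\delta$.

### 4.2 A lower bound for every policy

Let $q$ minimize $\gamma(y)/|p-y|$ over $y\ne p$, and let $t$ be the minimum. Both $p$ and $q$ are almost surely unique. Put $D=D(p,q)$ and $u=|D|$, so that $\gamma(q)=ut$. If $t>r$, then $\mathcal N_r=\{p\}$. If $t\le r$, then $q\in\mathcal N_r$, because $q$ is optimal at $\mu-ts_p$.

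**Proposition 4.1.** *For every measurable $\chi:[0,H]\to[0,1]$,*
$$\mathbb E\big[u\chi(t);\,t\le H\big]\le\Big(1+\frac C\Lambda\Big)4\Gamma\int_0^H\chi(r)\,dr+\delta.\tag{7}$$
*Furthermore, the first inequality in (3) holds.*

**Proof:** Up to a null set, $(p,q)=(x,y)$ exactly when $\mu=z+ts_x$ with $z\in F_{xy}$ and $t>0$. These sets partition $\mathbb R^d$ as $(x,y)$ ranges over ordered pairs. The unit normal to $F_{xy}$ is $(x-y)/|x-y|^{1/2}$, so the volume element is $|x-y|^{1/2}\,dt\,dS(z)$. Applying (6) on $\mathcal T$ gives (7).

For the lower bound, pair $\mu^+=z+ts_x$ with $\mu^-=z+ts_y$. The cost of choosing $p^N$ is at least $t|x-p^N|$ under $\mu^+$, and at least $t|y-p^N|$ under $\mu^-$. The two vectors agree outside $D(x,y)$, and equal $z\pm ts_x$ on it. Thus, the history of any policy can be simulated from $N$ independent $\mathcal N(\pm t,1)$ variables, without knowing the sign. The two error probabilities of any test of this sign sum to at least $2\Phi(-t\sqrt N)$.

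Each coordinate $p^N_e$ with $e\in D(x,y)$ is such a test. The two expected costs therefore sum to at least $2t|x-y|\Phi(-t\sqrt N)$. Integrating over $z\in F_{xy}\cap\mathcal T$ and $t\le H$, and using (6),
$$R^*(N)\ge\Big(1-\frac C\Lambda\Big)4\Gamma\int_0^Hr\,\Phi(-r\sqrt N)\,dr-\delta .$$
The result follows from $\int_0^\infty r\Phi(-r)\,dr=1/4$. ∎

### 4.3 Three estimates

The next propositions are proved in the Appendix. The first says that near-ties rarely involve three paths. The second says that few edges outside a near-tie have small gaps.

**Proposition 4.2.** $\ \mathbb E\big[|U_H|;\,|\mathcal N_H|\ge3\big]\lesssim\Lambda^{-17}H\Gamma+\delta$.

**Proposition 4.3.** *Outside a negligible event, $|\{e\notin U_h:\Delta_e\le\tau\}|\lesssim\Lambda\tau/h$ for all $\tau\ge0$. Consequently, $\sum_{e\notin U_h}1/\Delta_e\lesssim\Lambda^2/h$.*

The third replaces a union bound over paths. Let $\mathcal P_r(\mu)=\bigcup_{e,i}\mathcal N_r^{\mathcal X_{e,i}}(\mu)$. Let $\mathcal L^n$ consist of $p^n$ and one best path under $\mu^n$ in each $\mathcal X_{e,i}$. Put $\mathcal P^n=\mathcal P_H(\mu)\cup\mathcal L^n$. This set contains $\mathcal N_H$, as well as minimizers for both expressions in (1).

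**Proposition 4.4.** *Fix a policy, a time $n$ and $r\in(0,H]$. Suppose that, given $\mathcal F^n$, we have $\mu=\mu^n+Y+Y'$, where $Y$ and $Y'$ are independent and $Y$ has independent $\mathcal N(0,v_e)$ coordinates. Outside a negligible event, all $x,y\in\mathcal P^n$ satisfy*
$$|(x-y)\cdot Y|\le\frac r2|x-y|+\frac{12\Lambda}r\max_{e\in D(x,y)}v_e .$$

## 5 Analysis of the policies

We first give sufficient conditions for (3), and then verify them for each policy.

### 5.1 Sufficient conditions

Let $\mathcal I$ be the event that $t\le h$ and $|\mathcal N_H|=2$. On this event, $\mathcal N_h=\mathcal N_H=\{p,q\}$ and $u_h=u$. Put $\xi=C\Lambda^{-11}u/\sqrt N$.

**Theorem 5.1.** *A policy satisfies (3) if the following conditions hold outside a negligible event.*

1. *$\gamma(p^N)\lesssim\Lambda^3u_h/\sqrt N$.*
2. *On $\mathcal I$, either $\gamma(p^N)\le\xi$, or else $\gamma(p^N)\le ut+\xi$, $(p-q)\cdot\mu^N\le\xi$, and every edge of $D$ is measured $(1+O(\Lambda^{-3}))N/u$ times.*

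**Proof:** We always have $\gamma(p^N)\le\|\mu-\mu^N\|_1$, whose second moment is at most $K^2$. By Cauchy–Schwarz, negligible events contribute at most $e^{-\Lambda}/2$ to the expected cost.

If $t>h$, then $u_h=0$ and the cost is zero. By Proposition 4.2, the event $|\mathcal N_H|\ge3$ contributes at most $C\Lambda^{-2}\Gamma/N+\delta$. By (7), $\mathbb E[\xi;\mathcal I]\lesssim\Gamma/(\Lambda N)+\delta$. It remains to bound the expectation of $ut$ over the second alternative in Condition 2.

Assign to each edge an infinite sequence of observations, which the policy reveals in order. Let $\mu^{[k]}$ be the posterior mean if, after time $N$, we continue until every edge has been measured at least $k$ times. For each $k\le2N$, Proposition 4.4 applies with $Y=\mu^{[k]}-\mu^N$, $Y'=\mu-\mu^{[k]}$ and $r=1/(\Lambda\sqrt N)$.

Take $k=\lceil(1+C\Lambda^{-3})N/u\rceil$, with $C$ large enough that $k$ bounds the counts in Condition 2. Then $v_e=1/\beta_e^N-1/(\beta_e^0+k)\lesssim\Lambda^{-3}u/N$ on $D$. Hence $|(p-q)\cdot Y|\lesssim u/(\Lambda\sqrt N)$, and the second alternative implies
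$$W:=\sum_{e\in D}(p_e-q_e)\frac{\beta_e^0\mu_e^0+k\bar y_e}{\beta_e^0+k}\ \le\ \frac{Cu}{\Lambda\sqrt N},\tag{8}$$
where $\bar y_e$ is the average of the first $k$ observations of $e$.

The variable $W$ does not depend on the policy. Given $\mu\in\mathcal T$, it is Gaussian with variance at most $u/k\le u^2/N$. Its mean is within $K\Lambda/k\le u/(\Lambda\sqrt N)$ of $ut$. The conditional probability of (8) is therefore at most $\chi_0(t\sqrt N)$, where $\chi_0(r)=1$ for $r\le C/\Lambda$ and $\chi_0(r)=\Phi(C/\Lambda-r)$ otherwise.

Since $\int_0^\infty r\chi_0(r)\,dr=1/4+O(1/\Lambda)$, applying (7) to $\chi(t)=t\chi_0(t\sqrt N)$ bounds the remaining contribution by $(1+C/\Lambda)\Gamma/N+\delta$. Proposition 4.1 supplies the lower bound. ∎

Both verifications use two further observations. Define the *level* at time $n$ by $\ell^n=\min_e\Delta_e^n/(\lambda\tilde\sigma_e^n)$. From $f(-z)=\int_0^\infty r\phi(z+r)\,dr$, we have $f(-z-a)\le e^{-a^2/2}f(-z)$ for $z,a\ge0$. Any two values of $\tilde\sigma$ are within a factor $2N\kappa$, so the edge $e$ selected at time $n$ satisfies
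$$\Delta_e^n\le(\ell^n+\sqrt\Lambda)\,\lambda\tilde\sigma_e^n.\tag{9}$$

Next, write $S^n(y)=\gamma(y)+\gamma^n(y)+\gamma^n(p)$. Observe that $\Delta_e+\Delta_e^n\le S^n(y)$ for $e\in D(p,y)$.

**Proposition 5.1.** *Let $\mathcal P^n\subseteq\mathcal P\subseteq\mathcal X$ and $\rho\ge0$. Suppose that*
$$|(p-y)\cdot(\mu-\mu^n)|\le C\rho+S^n(y)/10\qquad\text{for all }y\in\mathcal P.\tag{10}$$
*Then $\gamma(p^n)+\gamma^n(p)\lesssim\rho$. Moreover, each of $\gamma(y),\gamma^n(y)$ is at most twice the other plus $O(\rho)$ for $y\in\mathcal P$. The same holds for $\Delta_e,\Delta_e^n$, for every $e$.*

**Proof:** The left side of (10) equals $|\gamma(y)-\gamma^n(y)+\gamma^n(p)|$. Taking $y=p^n$ gives the first claim. Substituting it into (10) gives the second, and the third follows from (1). ∎

### 5.2 The scaled policy

**Proof of Theorem 3.2:** Here $\lambda=\Lambda^4\sqrt N$. Since $\beta_e^0\ge1$, we have $1/\beta_e^n\le\sqrt2\,\tilde\sigma_e^n$. Also, the number of times an edge is measured is at most its precision just before its last measurement.

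We discard the negligible events of Proposition 4.3, and of Proposition 4.4 with $Y=\mu-\mu^n$, $n\le N$ and $r\in\{1/\sqrt N,H\}$. By (5), $|p-y|\le u_h+\gamma(y)/h$. Proposition 4.4 with $r=1/\sqrt N$ therefore yields the implication
$$\tilde\sigma_e^n\le\alpha+\frac{C(\Delta_e+\Delta_e^n)}\lambda\ \text{ for all }e\quad\Longrightarrow\quad\text{(10) holds on }\mathcal P^n\text{ with }\rho=\frac{u_h}{\sqrt N}+\Lambda\sqrt N\alpha,\tag{11}$$
because $1/(h\sqrt N)$ and $\Lambda\sqrt N/\lambda$ are at most $\Lambda^{-3}$.

Let $\alpha_n$ be the value of $\tilde\sigma^n$ on the edge selected at time $n$. Since $f(0)-z/2\le f(-z)\le f(0)$ for $z\ge0$, the decision rule gives $\tilde\sigma_e^n\le\alpha_n+2\Delta_e^n/\lambda$ for every $e$. Thus (11) applies with $\alpha=\alpha_n$, and Proposition 5.1 gives
$$\tilde\sigma_e^n\le(1+C\Lambda^{-3})\alpha_n+C\big(\Delta_e+u_h/\sqrt N\big)/\lambda\qquad\text{for all }e.\tag{12}$$
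Put $\alpha_*=\min_{n<N}\alpha_n$. No edge is measured more than $1/\alpha_*$ times. We claim that
$$\tilde\sigma_e^N\le(1+C\Lambda^{-3})\,u_h/N+C\Delta_e/\lambda\qquad\text{for all }e.\tag{13}$$

*Case 1: $\ell^n\ge1$ for some $n<N$.* Then (11) applies at time $n$ with $\alpha=0$, so
$$\tilde\sigma_e^n\le\Delta_e^n/\lambda\lesssim(\Delta_e+u_h/\sqrt N)/\lambda.$$
Since $\tilde\sigma_e^n$ is nonincreasing in $n$, this implies (13).

*Case 2: $\ell^n<1$ for all $n<N$.* By (9), (11) and Proposition 5.1, the selected edge always satisfies $\Delta_e\le C\sqrt\Lambda\,\lambda\alpha_n+Cu_h/\sqrt N$. An edge with $\Delta_e>2Cu_h/\sqrt N$ is therefore measured at most $2C\sqrt\Lambda\,\lambda/\Delta_e$ times. By Proposition 4.3, only $O(\Lambda^{-9}u_h)$ edges outside $U_h$ have a smaller gap. Counting all measurements,
$$N\le\frac{(1+C\Lambda^{-9})u_h}{\alpha_*}+\frac{C\Lambda^{5/2}\lambda}h=\frac{(1+C\Lambda^{-9})u_h}{\alpha_*}+C\Lambda^{-7/2}N .$$
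Hence $\alpha_*\le(1+C\Lambda^{-3})u_h/N$. Applying (12) at a time when $\alpha_n=\alpha_*$ proves (13).

By (13), we can apply (11) at time $N$ with $\alpha=2u_h/N$. This gives $\gamma(p^N)\lesssim\Lambda u_h/\sqrt N$, which verifies Condition 1.

Now suppose that $\mathcal I$ occurs. By (4), some $x\in\{p,q\}$ satisfies $X:=(x-p^N)\cdot\mu\ge H|x-p^N|$. In particular, $\gamma(x)\le\gamma(p^N)$. Every $e\in D(x,p^N)$ thus has $\Delta_e\le\gamma(p^N)\lesssim\Lambda u/\sqrt N$, and so $\tilde\sigma_e^N\lesssim u/N$ by (13). Proposition 4.4 with $r=H$ gives
$$X+\gamma^N(x)=(x-p^N)\cdot(\mu-\mu^N)\le\frac X2+\frac{C\Lambda u}{NH},$$
so $X+\gamma^N(x)\le\xi$. If $x=p$, then $\gamma(p^N)\le\xi$, as required.

If $x=q$, then $\gamma(p^N)\le ut+\xi$ and $(p-q)\cdot\mu^N\le\xi$. In this case, every $e\in D$ has $\Delta_e\le\gamma(q)\lesssim\Lambda u/\sqrt N$. By (13) and the bound on $\kappa^2$, each such edge is measured at least $(1-C\Lambda^{-3})N/u$ times.

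For the upper bound on the counts, observe that some $e\in D$ is measured at most $N/u$ times. This edge has $\tilde\sigma_e^n\ge(1-C\Lambda^{-3})u/N$ throughout. Substituting it into (12) gives $\alpha_*\ge(1-C\Lambda^{-3})u/N$. Thus, no edge is measured more than $(1+C\Lambda^{-3})N/u$ times, and Condition 2 holds. The graph structure was not used. ∎

### 5.3 The original policy

When $\lambda=1$, we must rule out the possibility that the policy is trapped among near-ties of its own estimates. This is the only step that uses the graph structure; its proof is in the Appendix. We may assume that
$$|\mu_e^n-\mu_e|\le3\sqrt{\Lambda/\beta_e^n}\qquad\text{for all }e\text{ and }n\le N,\tag{14}$$
since the complement is negligible by the Gaussian form of the posterior.

**Proposition 5.2.** *Under the assumptions of Theorem 3.1, let $M\in\{\lfloor N/\Lambda^4\rfloor,N\}$. Outside a negligible event, $KG(1)$ satisfies $\max_{n<M}\ell^n\ge\sqrt M/\Lambda$.*

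**Proof of Theorem 3.1:** Fix one of these values of $M$, and put $\ell=\sqrt M/\Lambda$ and $\rho=K^2\Lambda/\ell$. Suppose that, at some time $n$,
$$\tilde\sigma_e^n\lesssim(\rho+\Delta_e+\Delta_e^n)/\ell\qquad\text{for all }e.\tag{15}$$
Since $1/\beta_e^n\le\sqrt2\kappa\tilde\sigma_e^n$, inequality (14) gives
$$|(p-y)\cdot(\mu-\mu^n)|\lesssim\sqrt{\rho(\rho+S^n(y))}$$
for every path $y$. Hence (10) holds with $\mathcal P=\mathcal X$.

By Proposition 5.2, (15) holds at some time $n<M$ with $\ell^n\ge\ell$. Proposition 5.1 then gives $\tilde\sigma_e^n\lesssim(\rho+\Delta_e)/\ell$, and this bound persists. Thus, the conclusions of Proposition 5.1 hold for all paths, at all times from $M$ to $N$.

Taking $M=N$, we obtain $\gamma(p^N)\lesssim\Lambda^3/\sqrt N$. If $t>h$, this forces $p^N=p$. Otherwise $u_h\ge1$. In both cases, Condition 1 holds.

Suppose that $\mathcal I$ occurs and $p^N\ne p$. By (4), every path other than $p,q$ has gap at least $H$. Hence $p^N=q$, so $\gamma(p^N)=ut\lesssim\Lambda^3/\sqrt N$ and $(p-q)\cdot\mu^N\le0$. It remains to check the counts.

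Take $M=\lfloor N/\Lambda^4\rfloor$, so that $\rho\lesssim\Lambda^5/\sqrt N$. For $n\ge M$, the estimated gaps of $p$ and $q$ are $O(\Lambda^5/\sqrt N)$, and those of all other paths are at least $H/3$. All edges of $D$ therefore have the same estimated gap $|(p-q)\cdot\mu^n|$, and $\ell^n\lesssim\Lambda^5\sqrt N$. All other edges have estimated gap at least $H/3$.

By (9), an edge outside $D$ is selected after time $M$ only while its precision is $O(\Lambda^{-7}N)$. These edges thus receive $O(N/\Lambda^4)$ measurements in total, including those before time $M$. After time $M$, each measurement within $D$ goes to an edge of smallest precision in $D$. The final precisions on $D$ therefore differ by at most $\kappa^2+M+1$. It follows that each edge of $D$ is measured $N/u+O(N/\Lambda^4)$ times. Since $u\le d\le\Lambda$, Condition 2 holds. ∎

## 6 Budgets below the threshold

A *chain of length $j$* consists of $j$ stages in series, each made of two parallel edges. Our first example shows that the factor $K^2$ in (2) is needed for the formula $\Gamma/N$, whatever the policy.

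**Proposition 6.1.** *On a chain of length $j$ with $\mathcal N(0,\kappa^{-2})$ priors, every $N\ge\kappa^2j$ satisfies*
$$R^*(N)\ge c\,\frac{K^2}N\cdot\frac\Gamma N .$$

**Proof:** Here $K=2j\kappa$, and direct computation gives $\Gamma=j\kappa/\sqrt\pi$. Under any policy, at least $j/2$ stages receive at most $2N/j$ measurements in expectation. Fix such a stage. Let $\tau=c_1\kappa j/N$ with $c_1\le1$, and let $A$ be the event that its two values differ by an amount in $[\tau,2\tau]$. Since $\tau\le1/\kappa$, we have $P(A)\ge c_2\kappa\tau$.

Exchanging the two values preserves $A$ and the prior. On $A$, the Kullback–Leibler divergence between the laws of the history under $\mu$ and under the exchanged vector is at most $2\tau^2$ times the expected number of measurements of this stage given $\mu$. Its average over $A$ is at most $4\tau N/(c_2\kappa j)$, which equals $1/2$ for $c_1=c_2/8$.

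By the inequalities of Pinsker and Jensen, the wrong edge is chosen with probability at least $1/4$ given $A$. Summing over stages, the cost is at least $c_2j\kappa\tau^2/8=c\kappa^3j^3/N^2$. ∎

The second example shows that the original policy can be far from optimal below the quadratic scale.

**Proposition 6.2.** *For every sufficiently large $d$ divisible by 4, there is a graph with $d$ edges and a prior with $\kappa=4$ such that $R^{KG(1)}(N)\ge cd$ for all $N\le cd^2$, whereas $R^*(N)\le Cd^2/N$ for all $N\ge d$.*

**Proof:** Join the source to the sink by two chains $A$ and $B$ of length $j=d/4$. Put $a=1/(2\sqrt\pi)$. The priors are $\mathcal N(0,1/16)$ on $A$ and $\mathcal N(-a,1)$ on $B$. The true optimal values $V_A,V_B$ of the two chains have means $aj/2$ and $aj$, and variances $O(j)$.

We apply Doob's inequality twice. The posterior mean of a fixed path in $A$ stays above $-aj/2$ with probability $1-O(1/j)$. At each stage of $A$, the two posterior means ever differ by more than 1 with probability at most $1/8$. By Markov's inequality, this happens at fewer than $j/2$ stages with probability at least $3/4$. Let $G$ be the intersection of these two favorable events, so that $P(G)\ge2/3$ for large $j$.

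On $G$, as long as $B$ is unmeasured, its edges have estimated gap at least $aj/2$ and KG factor at most $e^{-a^2j^2/4}$. Meanwhile, some stage of $A$ has been measured at most $2N/j$ times and has posterior means within 1 of each other. Its edges have KG factor at least $f(-b)/b\ge e^{-b^2}$, where $b=17+2N/j$.

If $N\le cj^2$ with $c$ small, then $b<aj/2$. Hence, on $G$, chain $B$ is never measured and $p^N$ lies in $A$. It follows that
$$R^{KG(1)}(N)\ge\mathbb E[V_B-V_A;\,G]\ge aj/3-O(\sqrt j).$$

For the upper bound, measure every edge $k=\lfloor N/d\rfloor$ times. Then $\mathbb E(\mu_e-\mu_e^N\mid\mu)=\beta_e^0(\mu_e-\mu_e^0)/(\beta_e^0+k)$, so the expected cost is at most $\mathbb E[p\cdot(\mu-\mu^N)]\le K/k$. ∎

## 7 Conclusion

With independent Gaussian priors and a common known noise variance, the KG policy on an acyclic graph matches the Bayes-optimal opportunity cost to first order within a budget polynomial in $K$. A scaled version does so within a nearly quadratic budget, after one initial measurement of any edge whose prior variance exceeds the noise variance. Up to logarithms, no smaller budget guarantees the formula $\Gamma/N$ on all graphs.

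We have not determined the exact threshold for the original policy, which lies between quadratic and a high power of $K$. We also leave open whether an efficiently computable policy can remain nearly optimal at budgets where the formula $\Gamma/N$ fails.

## 8 Appendix

### 8.1 Proof of Proposition 4.2

For distinct paths $x,y$, let $A_{xy}=\{\mu:x,y\in\mathcal N_H\}$ and $b=(s_x+s_y)/2$. Moving in the direction $b$ favors both $x$ and $y$, so $A_{xy}+5Hb\subseteq A_{xy}$. Call a pair $\{x,y\}\subseteq\mathcal N_H$ *deep* if $\mu\in A_{xy}+5Hb$. By (6),
$$P(\{x,y\}\subseteq\mathcal N_H\text{ and is not deep})\le C\Lambda^{-17}P(A_{xy})+P(\mathcal T^c).\tag{16}$$

We claim that deep pairs are disjoint. Let $\{x,y\}$ be deep, and let $w$ be a third member of $\mathcal N_H$. Let $a_x$ count the edges on which $x$ differs from both $y$ and $w$, and define $a_y,a_w$ similarly. Then $|x-w|=a_x+a_w$ and $b\cdot(x-w)=a_w$. Since $x\in\mathcal N_H^{\mathcal X}(\mu-5Hb)$ and $w\in\mathcal N_H$,
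$$(w-x)\cdot\mu+5Ha_w\le H(a_x+a_w),\qquad (x-w)\cdot\mu\le H(a_x+a_w).$$
Adding gives $3a_w\le2a_x$, and by symmetry $3a_w\le2a_y$. If $\{x,w\}$ were also deep, we would likewise have $3a_y\le2a_w$. This forces $a_y=a_w=0$, that is, $y=w$, a contradiction.

Let $Q$ be the sum of $|x-y|$ over all pairs in $\mathcal N_H$, and let $Q'$ be the sum over pairs that are not deep. If $|\mathcal N_H|\ge3$, bound each deep term by $|x-w|+|y-w|$ for some third member $w$. These two pairs are not deep, and each such pair is used at most twice. Hence $Q\le3Q'$ on this event. Summing (16),
$$\mathbb E[Q;|\mathcal N_H|\ge3]\le C\Lambda^{-17}\Big(\mathbb E[Q;|\mathcal N_H|\ge3]+\mathbb E[u;t\le H]\Big)+\delta .$$
Absorb the first term on the right, apply (7), and use $|U_H|\le Q$. ∎

### 8.2 Proof of Proposition 4.3

Fix $\tau\ge h$. Let $\mathcal J=\{e\notin U_h:\Delta_e\le\tau\}$ and $J=|\mathcal J|$. For edges $e_1,\dots,e_{k-1}$, let $A$ be the event that they all belong to $\mathcal J$. On $A$, each $e_i$ has a *witness*: a path of gap at most $\tau$ that disagrees with $p$ at $e_i$.

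Let $A_e\subseteq A$ be the event that, in addition, $e\notin U_h$ and the witnesses can be chosen to agree with $p$ at $e$. By (5), on $A$, at most $(k-1)\tau/h$ edges $e\notin U_h$ fail to satisfy $A_e$.

The event $A_e\cap\{p_e=1\}$ is preserved when $\mu_e$ increases. The path $p$ and the gaps of the witnesses do not change, so it suffices to check that $\mathcal N_h$ does not change. Its members all contain $e$, and so remain members. A nonmember $w$ has $(y-w)\cdot\mu>h|y-w|$ for some $y$. By (4) and the triangle inequality, $y$ can be taken in $\mathcal N_h$. Then $y_e=1$, so the inequality persists.

Given the other edge values, this event is therefore a half-line for $\mu_e$, with some endpoint $\theta$. On it, $\Delta_e\le\tau$ implies $\mu_e\le\theta+\tau$. The bound $\phi(a)\le(1+a)\Phi(-a)$ for $a\ge0$ gives
$$P(\theta<\mu_e\le\theta+\tau)\le\tau\kappa(1+\Lambda)P(\mu_e>\theta)+e^{-\Lambda^2/2},$$
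where the last term covers the case $(\theta-\mu_e^0)\sqrt{\beta_e^0}>\Lambda$. The case $p_e=0$ is symmetric.

Sum over $e$ and over $e_1,\dots,e_{k-1}$. Since $hK(1+\Lambda)\le1$, we obtain
$$\mathbb EJ^k\le(k\tau/h)\,\mathbb EJ^{k-1}+2d^ke^{-\Lambda^2/2}.$$
For $k\le\lceil\Lambda\rceil$, the last term is at most 1, so induction gives $\mathbb EJ^k\le(2\lceil\Lambda\rceil\tau/h)^k$. By Markov's inequality with $k=\lceil\Lambda\rceil$, we have $J\lesssim\Lambda\tau/h$ with probability at least $1-e^{-4\Lambda}$.

Apply this at $\tau=h,2h,\dots,dh$. All other values of $\tau$ follow by monotonicity, since $J=0$ for $\tau<h$ and $J\le d$ always. Finally, the $j$th smallest gap outside $U_h$ is at least $cjh/\Lambda$, which gives the second claim. ∎

### 8.3 Proof of Proposition 4.4

For a fixed $\mathcal A$ and $x\in\mathcal A$, translation by $3Hs_x$ and (6) give
$$P(x\in\mathcal N_{3H}^{\mathcal A}(\mu))\le2P(x\text{ is optimal in }\mathcal A)+P(\mathcal T^c).$$
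Hence $\mathbb E|\mathcal P_{3H}(\mu)|\lesssim d$, and the event $|\mathcal P_{3H}(\mu)|>e^{4\Lambda}$ is negligible.

Condition on $\mathcal F^n$, and fix an ordered pair $x\ne y$. Let $\bar v=\max_{e\in D(x,y)}v_e$, which we may assume positive. Put $\theta=r/\bar v$ and $\zeta_e=\theta v_e(x_e-y_e)$, so that $\|\zeta\|_\infty\le H$. Under the tilted law with density
$$L=\exp\Big(\theta(x-y)\cdot Y-\frac{\theta^2}2\sum_{e\in D(x,y)}v_e\Big),$$
the vector $\mu-\zeta$ has the original conditional law of $\mu$. If $(x-y)\cdot Y$ exceeds the asserted bound, then $L\ge e^{12\Lambda}$.

If also $x,y\in\mathcal P^n$ and $|\mathcal P_{3H}(\mu)|\le e^{4\Lambda}$, then $\mu-\zeta$ belongs to
$$B_{xy}=\{z:\ x,y\in\mathcal P_{2H}(z)\cup\mathcal L^n,\ |\mathcal P_{2H}(z)|\le e^{4\Lambda}\}.$$
The conditional probability that all of this occurs is therefore at most $e^{-12\Lambda}P(\mu\in B_{xy}\mid\mathcal F^n)$. Each $z$ lies in at most $(e^{4\Lambda}+2d+1)^2$ of the sets $B_{xy}$. Summing over ordered pairs gives a total of $O(e^{-4\Lambda})$. ∎

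### 8.4 Proof of Proposition 5.2

Put $\ell=\sqrt M/\Lambda$, $B=M/(2d)$ and $\omega=2\ell/B$. Call an edge *fine* at time $n$ if $\beta_e^n\ge B$.

For an edge $e$ and nodes $i,j$, let $V_1$ and $V_0$ be the largest estimated values of paths from $i$ to $j$ that consist of fine edges and, respectively, contain or avoid $e$. Call time $n$ *critical* for $(e,i,j)$ if $e$ is fine and is selected, both kinds of path exist, and $|V_1-V_0|\le\omega$.

Suppose that $\ell^n<\ell$ for all $n<M$. Some edge $e$ is selected at least $2B$ times, and hence at least $B-1$ times while fine. At each such time, (9) gives $\Delta_e^n\le\omega$.

Let $y$ be a best path under $\mu^n$ among those that disagree with $p^n$ at $e$. Every $e'\in D(p^n,y)$ has $\Delta_{e'}^n\le\Delta_e^n$. The KG factor is decreasing in the gap and strictly increasing in $\tilde\sigma$, and $e$ was selected. Therefore $\tilde\sigma_{e'}^n\le\tilde\sigma_e^n$, so $e'$ is fine.

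Since the graph is acyclic, $p^n$ and $y$ visit their common nodes in the same order. Thus, $e$ lies on one of two edge-disjoint subpaths between consecutive common nodes $i,j$, and both subpaths consist of fine edges. The subpath of $p^n$ is optimal from $i$ to $j$. The subpath of $y$ is worse by at most $\Delta_e^n$, since otherwise substituting the former into $y$ would produce a path better than $p^n$. Hence this time is critical for $(e,i,j)$.

There are at most $d+1$ nodes, so some triple has at least $J=\lceil(B-1)/(d+1)^2\rceil$ critical times before $M$. We show that, for each fixed triple, this event is negligible.

Using the edges that are fine at time $n$, regard $V_1,V_0$ as functions of a value vector $m$, and set
$$\Psi_n(m)=\omega\log\big(e^{V_1(m)/\omega}+e^{V_0(m)/\omega}\big).$$
If either kind of path is missing, set $\Psi_n=0$. This function is convex. Its subgradients have entries in $[0,1]$ and vanish on edges that are not fine.

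At a critical time, the second derivative of $\Psi_n$ in coordinate $e$ is at least $c/\omega$ within distance $\omega$ of $\mu^n_e$. Moreover, $1/(2M)\le\tilde\sigma_e^n\le\omega$. Consequently, at every time $n<M$,
$$\Psi_n(\mu^{n+1})-\Psi_n(\mu^n)\ge a_nZ^{n+1}+\frac c{M^2\omega}\,\mathbf 1\{n\text{ is critical},\ \tfrac12\le|Z^{n+1}|\le1\}.\tag{17}$$
Here $a_n$ is $\mathcal F^n$-measurable, is at most $\tilde\sigma^n$ of the selected edge in absolute value, and vanishes unless that edge is fine.

We sum (17) over $n<M$ and bound its three parts.

1. The set of fine edges changes at most $d$ times, so the left side telescopes into at most $d+1$ differences. By (14), each is at most $6d\sqrt{\Lambda/B}$.
2. Since $\tilde\sigma^2=1/\beta-1/(\beta+1)$, we have $\sum_na_n^2\le d/B$. The Gaussian martingale $\sum_na_nZ^{n+1}$ is therefore at least $-3\sqrt{\Lambda d/B}$ outside a negligible event.
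3. The innovations at successive critical times are independent standard Gaussians, and $J\ge\Lambda^2$. By Hoeffding's inequality, outside a negligible event, at least $J/10$ of the first $J$ have absolute value in $[1/2,1]$.

If there are $J$ critical times, it follows that $J/(M^2\omega)\lesssim d^2\sqrt{\Lambda/B}$. Substituting the definitions of $J$, $B$ and $\omega$ gives
$$\ell\gtrsim\frac{\sqrt M}{d^{13/2}\sqrt\Lambda}.$$
Since $d\le\Lambda^{1/14}$, this contradicts $\ell=\sqrt M/\Lambda$ for large $\Lambda$. A union bound over triples completes the proof. ∎
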